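# The Communication Complexity of Learning α-Potential Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely $N$ players can approach the tightest α-potential function of a general-sum game when each knows only its own utility function and they may exchange $B$ bits. The budget covers any training and one evaluation of the resulting function. Local computation is free. With $M$ actions per player, possibly infinitely many, the optimal worst-case approximation factor is
$$
\Theta\!\left(\frac{N}{\log B}+\log\Big(2+\frac{N\log\min\{M,B\}}{\log B}\Big)\right).
$$
The lower bound holds for every randomized interactive protocol with $B\ge N$. A deterministic one-round protocol attains the upper bound when $B\ge N^8$ and the utilities are given to $B^{1/4}$ bits of precision. In particular, a constant factor requires communication exponential in $N$, and polynomial communication loses a factor $\Omega(N/\log N)$ even for polynomial games of degree $O(\log N)$ on $[0,1]^N$. The lower bound rests on a masking argument: a random common-interest term and small private noise hide a change in the game from the very players whose utilities have changed.

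## I. Introduction

An α-potential function reproduces the gain of every unilateral deviation up to an error α. It extends the exact potentials of Monderer and Shapley [1] to general-sum games. Its maximizers are α-Nash equilibria, and the guarantees for several learning dynamics degrade with α [2]. One therefore wants a potential whose error is close to the smallest possible value $\alpha^\star$.

Analytical constructions bound α through the asymmetry of second derivatives [3], [4], without comparing the result with $\alpha^\star$. Chen and Maheshwari [5] proposed that the players compute a tight potential together while keeping their utility functions local. They optimize over a prescribed linear class and prove a convergence rate for the optimal value in that class. Their experiments show that optimization can improve on an analytical construction. This raises a question that does not depend on the class or the optimizer: *how much must the players tell each other to obtain a nearly tightest potential?*

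Communication lower bounds for equilibria [6], [7] do not answer it. They apply even to exact potential games, whose potential can be evaluated by adding $N$ privately known numbers. Black-box arguments do not answer it either, because a player who knows its utility function can search it for a planted structure and announce what it finds. We know of no earlier communication lower bound for this task.

We answer the question up to absolute constants in the approximation factor. Our contributions are the following.

**(1)** We prove a masking lemma (Lemma 4). Over a suitable random background, a short protocol cannot detect a random change in the utilities whose second moment is small in every direction. The change itself may be far larger than $\alpha^\star$. This reduces lower bounds to the construction of *hidden pairs* of profiles (Proposition 6).

**(2)** We prove the lower bound stated in the abstract for all $B\ge N$ (Theorem 7). It allows randomization, any number of rounds, a coordinator, and a known upper bound on $\alpha^\star$. Its first term holds for polynomial games of degree $O(\log B)$. For Lipschitz games on $[0,1]^N$ with unrestricted Lipschitz constants, no finite budget gives a factor $o(\log N)$ (Corollary 11).

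**(3)** We give a matching one-round protocol for $B\ge N^8$ and utilities with at most $B^{1/4}$ bits of precision (Theorem 10). It needs neither a feature map nor knowledge of $\alpha^\star$.

Several tools come from elsewhere. The masking lemma combines the Hellinger argument for the gap-$\ell_\infty$ problem [8] with a Fisher-information bound for short messages [9]. Related multiparty arguments appear in [10]. Nearby points with conflicting values are used in query lower bounds for Lipschitz filters [11]. The protocol borrows extrema over deleted subsets and averaging over the deletion depth from [12], and deletion in blocks from [13]. Its logarithmic loss across scales is analogous to local skew in clock synchronization [14].

**Notation.** The logarithms $\log$ and $\ln$ are binary and natural, and $[t]_+=\max\{t,0\}$. We write $d(a,a')$ for Hamming distance, $|f|$ for the weight of a binary vector, and $\mathrm{TV}$ for total variation distance. Functions on a finite set are treated as vectors, and $\preceq$ is the positive semidefinite order. The letters $c$ and $C$ denote positive absolute constants.

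## II. Problem Formulation

There are $N\ge2$ players. Player $i$ has an action set $\mathcal A_i$ with $M\in\{2,3,\dots,\infty\}$ elements and a bounded utility $u_i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. We identify the game with $u=(u_i)_i$. The *gain* of a deviation by player $i$ from $a$ to $a'=(a_i',a_{-i})$ is $u_i(a')-u_i(a)$.

**Definition 1 (Tightest α).** For $\phi:\mathcal A\to\mathbb R$, let
$$
\mathcal E_u(\phi)=\sup_{i,\,a,\,a'=(a_i',a_{-i})}\big|\phi(a')-\phi(a)-u_i(a')+u_i(a)\big|.
$$
The function $\phi$ is an α-potential if $\mathcal E_u(\phi)\le\alpha$. We set $\alpha^\star(u)=\inf_\phi\mathcal E_u(\phi)$.

**Definition 2 ($B$-bit protocol).** A public random seed is drawn once. Given a profile $a$, the players write at most $B$ bits in total on a common board. The seed, $a$ and the board determine who writes next and when to stop. A bit written by player $i$ is any measurable function of these data and the entire function $u_i$. The output $\phi(a)$ is a function of the seed, $a$ and the final board, called the *transcript*.

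For each seed and game, a protocol thus defines a function $\phi$ on all of $\mathcal A$.

**Remark 3 (Scope of the model).** A board simulates any communication graph, with or without a coordinator. Private coins can be included in the seed. A method that learns and announces a parameter $\theta$, as in [5] with finite-precision messages, is a protocol whose messages ignore $a$. The model also allows potentials that are never written down, such as sums of privately held terms. Our lower bound is therefore not a bound on the description length of a potential.

Let $\gamma(a,a')$ be the total gain along the path from $a$ to $a'$ that changes the differing coordinates in increasing order. Every α-potential $\Phi$ satisfies
$$
|\gamma(a,a')-\Phi(a')+\Phi(a)|\le\alpha\,d(a,a').\tag{1}
$$
Hence, for a fixed profile $z$, the path sum $\phi(a)=\gamma(z,a)$ has error at most $(2N+1)\alpha^\star$ and costs one number per player. We will show that $B$ bits reduce this factor to the order of
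$$
\rho(N,M,B)=\frac N{\log B}+\log(2+\nu),\qquad \nu=\frac{N\log\min\{M,B\}}{\log B},\tag{2}
$$
and no further. Section III develops the reduction behind the lower bound, and Section IV states both bounds.

## III. Hidden-Pair Reduction

Adding the same function $W$ to all utilities leaves $\alpha^\star$ unchanged. If $W$ is large and random, no player can recognize a planted structure on its own. The players could still find the structure by comparing hashes or linear sketches of their utilities. Small private noise with the right covariance prevents this.

**Lemma 4 (Masking).** Let $\mathcal A$ be finite, let $\Sigma\succeq0$ be a matrix of rank $D\ge1$ indexed by $\mathcal A$, and let $s>0$ and $0<\eta\le1$. Draw independently
$$
W\sim\mathcal N(0,D^2\Sigma),\qquad \xi_1,\dots,\xi_N\sim\mathcal N(0,s^2\Sigma),
$$
and a random game $v$ with $\mathbb E[v_iv_i^\top]\preceq\eta\Sigma$ for every $i$. Fix a game $b$ and a deterministic protocol of at most $B'$ bits with fixed public input. For a game $u$, let $P[u]$ be the law, over $\xi$, of the transcript on $(u_i+\xi_i)_i$. Then
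$$
\mathbb E_{W,v}\,\mathrm{TV}\big(P[b+W+v],\,P[b+W]\big)\le\frac{2N}{s}\sqrt{\eta NB'}.
$$

*Proof sketch.* The transcript has total Fisher information $O(NB'/s^2)$ about $W$, so it is insensitive to the random direction $v_i$. Since the law of $W$ is nearly translation invariant, this remains true along the whole segment from $W$ to $W+v_i$. The product structure of protocols transfers the conclusion from a common shift to a shift of one player, and then to different shifts of all players. Appendix A gives the complete proof. ∎

We use the lemma to hide a discrepancy between two nearby profiles. Knowing both profiles reveals where to look, but each run of a protocol is given only one.

**Definition 5 (Hidden-pair family).** Let $B\ge\max\{N,1600\}$, and let each action set have at most $B$ elements. Fix a nonzero $\Sigma\succeq0$ with diagonal entries at most $1$, a profile $z$, a number $\Lambda>0$ and an integer $K<B^4$. A *hidden-pair family of level $R$* is a finitely supported distribution of a game $v$, signs $\sigma\in\{\pm1\}^K$ and profiles $(x_\kappa,y_\kappa)_{\kappa\le K}$ with two properties.

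(i) For each side $p\in\{x,y\}$, there is a random variable $Z_p$ that determines $p_1,\dots,p_K$ and a game $b^p$. The vector $\sigma$ is uniform and independent of $Z_p$, and
$$
\mathbb E\big[(v_i-b_i^p)(v_i-b_i^p)^\top\mid Z_p\big]\preceq B^{-12}\Sigma\quad\text{for every }i.
$$

(ii) With probability at least $0.9$, we have $\alpha^\star(v)\le2$, and every $f$ with $\mathcal E_v(f)\le R+1$ satisfies
$$
\max_{p,\kappa}|f(p_\kappa)-f(z)|\le\Lambda,\qquad \sum_\kappa\sigma_\kappa\big(f(y_\kappa)-f(x_\kappa)\big)>10\Lambda\sqrt K .
$$

**Proposition 6 (Reduction).** Given a hidden-pair family of level $R$, every $B$-bit protocol has $\mathcal E_u(\phi)>R$ with probability at least $7/8$ on some game with $\alpha^\star(u)\le3$. This game has the form $u_i=v_i+W+\xi_i$, where $v$ is an outcome in the event of (ii), the functions $W$ and $\xi_i$ lie in the range of $\Sigma$, and
$$
|\xi_i|\le1/2,\qquad |W|\le4B\operatorname{rank}\Sigma.
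$$

*Proof sketch.* By Lemma 4, the outputs at the profiles $x_\kappa$ are nearly independent of $\sigma$, and so are the outputs at the profiles $y_\kappa$. By (ii), an accurate potential makes one of these two lists correlate with $\sigma$. See Appendix A. ∎

## IV. Lower Bound and Matching Protocol

### A. Communication Lower Bound

**Theorem 7 (Lower bound).** Let $N\ge2$, $2\le M\le\infty$ and $B\ge N$. For every $B$-bit protocol there is a game $u$ with $\alpha^\star(u)\le1$ and $|u_i|\le2^{C\log^2B}$ such that
$$
\Pr\big[\mathcal E_u(\phi)>c\,\rho(N,M,B)\big]\ge7/8 .
$$
Moreover, the utilities and one $1$-potential of $u$ are sums of terms that each depend on at most $C\log B$ players.

The two terms of $\rho$ come from two constructions.

**Lemma 8 (Hidden coalitions).** If $B\ge N$ and $N/\log B$ exceeds an absolute constant, there is a hidden-pair family of level $\Omega(N/\log B)$ with two actions per player.

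**Lemma 9 (Hidden actions).** Let $B\ge N$, $M_0=\min\{M,B\}$ and $\nu_0=\min\{\nu,\log M_0\}$. If $\nu_0$ exceeds an absolute constant, there is a hidden-pair family of level $\Omega(\log\nu_0)$ with $M_0$ actions per player.

*Proof sketch.* In Lemma 8, the profiles $x$ and $y$ differ on a random coalition of $O(\log B)$ players. Changing the majority of that coalition yields a gain of order $N$. This gain fades slowly as the other players move away, so $\alpha^\star$ stays bounded. Seen from either endpoint, the gain is spread over so many possible coalitions that bounded noise masks it.

In Lemma 9, groups of players have secret joint actions. An input profile reveals the secrets of the groups that play them, and the other secrets are masked. The partial views can be arranged in a cycle with logarithmic average gain, although each view belongs to a game with $\alpha^\star\le1$.

Appendix B proves both lemmas and deduces the theorem. ∎

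### B. A One-Round Protocol

The protocol corrects the path sum at successively finer scales. Fix a profile $z$ and powers of two $\ell\le k\le N$. Put $J=\log(k/\ell)$ and $k_j=k/2^j$. By repeated halving, choose nested partitions $\mathcal P_0,\dots,\mathcal P_J$ of the players such that $\mathcal P_j$ has at most $k2^j$ blocks, each of size at most $m_j=\lceil N/(k2^j)\rceil$.

Let $\mathcal U_j(t)$ be the family of unions of at most $t$ blocks of $\mathcal P_j$. At level $j\ge1$, let $V^+$ be the union of the blocks of $\mathcal P_{j-1}$ that meet $V$. Let $a^V$ be the profile $a$ with the players in $V$ reset to $z$. For a set function $h$, define
$$
(F_jh)(T)=\frac1{k_j}\sum_{s=0}^{k_j-1}\ \min_{S\in\mathcal U_j(s)}\ \frac1{k_j}\sum_{t=0}^{k_j-1}\ \max_{S'\in\mathcal U_j(t)}h(T\cup S\cup S').\tag{3}
$$

**Algorithm 1 (input $a$, precision $\delta$).**

1. Each player announces its utility, rounded to the nearest multiple of $\delta$, at every profile used below. The list of these profiles does not depend on the game. All gains below use the rounded values.
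2. For each profile $b$ with $d(a,b)<\ell$ and each $T\in\mathcal U_0(2k_0)$, set $f_0(b,T)=\gamma(z,b^T)$.
3. For the same profiles $b$, for $j=1,\dots,J$ and $T\in\mathcal U_j(2k_j)$, set $f_j(b,T)=(F_jh_{b,T})(T)$, where
$$
h_{b,T}(V)=f_{j-1}(b,V^+)+\gamma(b^{V^+},b^V)+\gamma(b^V,b^T).
$$
4. Let $Q_t(a)$ be the supremum, over paths of at most $t$ deviations from any profile $b$ to $a$, of $f_J(b,\emptyset)$ plus the total gain of the path. Return $\phi(a)=\ell^{-1}\sum_{t=0}^{\ell-1}Q_t(a)$.

**Theorem 10 (Upper bound).** Let $B\ge N^8$ and $\delta>0$. There is a deterministic one-round $B$-bit protocol such that every game with $|u_i|\le2^{B^{1/4}}\delta$ satisfies
$$
\mathcal E_u(\phi)\le C\rho(N,M,B)\,\big(\alpha^\star(u)+\delta\big).
$$

*Proof sketch.* The averages in (3) telescope. They turn a bound on the effect of resetting $k_j$ blocks into a bound $k_j$ times smaller for one block. Level $j$ therefore adds only $O(m_{j-1}\alpha^\star)$ to the error, and the total factor is $O(N/k+J+1)$. Appendix C gives the details and the choice of $k$ and $\ell$. ∎

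With $\delta=1$, the games in Theorem 7 meet the range condition of Theorem 10 once $B$ exceeds an absolute constant. For such $B\ge N^8$, the two bounds therefore match on the same class of games.

## V. Consequences

### A. Continuous Actions

**Corollary 11.** Let $\mathcal A_i=[0,1]$ and $B\ge N$. For every $B$-bit protocol, the following games exist.

(a) A game whose utilities are polynomials of degree $O(\log B)$, with a $1$-potential of the same kind, on which $\mathcal E_u(\phi)>cN/\log B$ with probability at least $7/8$.

(b) A game with Lipschitz utilities and $\alpha^\star\le1$ on which $\mathcal E_u(\phi)>c(N/\log B+\log N)$ with probability at least $7/8$. Its Lipschitz constants may depend on $B$.

*Proof.* Place the actions of a finite game at equally spaced points of $[0,1]$, including both endpoints, and interpolate utilities and potentials linearly in each coordinate. Each deviation error is then an average of deviation errors of the finite game, so α-potentials extend to α-potentials. The players can interpolate locally, so a protocol for continuous games gives one for finite games. Apply Theorem 7 with $M=2$ for (a) and with $M=B$ for (b). ∎

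In (a), the benchmark can be the best potential in a polynomial feature class, as in [5]. The bound still applies to protocols whose output lies outside that class.

### B. The Cost of a Given Factor

Suppose that a protocol with $B\ge N$ has error at most $R$, with probability at least $1/2$, on every game with $\alpha^\star\le1$. Theorem 7 gives $c\rho\le R$, so
$$
B\ge2^{cN/R}.
$$
If also $N>2^{R/c}$, then $\nu\le2^{R/c}$ forces $M<B$ and
$$
B\ge M^{N2^{-R/c}}.
$$
For large $N$, a constant factor thus costs a fixed power of the size of a full utility table. In contrast, Theorem 10 reaches a factor $O(\log N)$ with $2^{O(N/\log N)}$ bits for every $M$, provided the utilities have polynomially many bits of precision.

## VI. Conclusion

We have characterized the tradeoff between communication and tightness for α-potential functions, for budgets $B\ge N^8$ and utilities of moderate precision. In the worst case, polynomial communication improves on the elementary path sum by only a logarithmic factor. Interaction, randomization and unlimited local search improve on Algorithm 1 by at most a constant factor. The constants in our proofs are large and have not been optimized. The hard games use interactions among $O(\log B)$ players, so the tradeoff for interactions of bounded order remains open.

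## Appendix A. Complete Proofs for Section III

### Proof of Lemma 4

Write $\Sigma=XX^\top$, where $X$ has $D$ independent columns. The moment condition implies that $v_i=Xh_i$ almost surely, with $\mathbb E[h_ih_i^\top]\preceq\eta I$. Write $W=Xw$ and $\xi_i=sXg_i$, where $w\sim\mathcal N(0,D^2I)$ and the $g_i$ are standard Gaussian vectors. Let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. By Cauchy–Schwarz, $\mathrm{TV}\le H$.

*Step 1: Fisher information.* Let $p_\tau(w)$ be the probability of transcript $\tau$ under $P[b+Xw]$. This function is smooth, and it is either identically zero or everywhere positive. Discard the transcripts of the first kind. With the standard Gaussian vector $G=N^{-1/2}\sum_ig_i$, differentiation of the Gaussian density gives
$$
\nabla p_\tau(w)=\frac{\sqrt N}{s}\,p_\tau(w)\,\mathbb E[G\mid\tau].
$$
For any vector $e$, Jensen's inequality gives
$$
\langle e,\mathbb E[G\mid\tau]\rangle\le\ln\mathbb E[\exp\langle e,G\rangle\mid\tau]\le\tfrac12\|e\|^2+\ln(1/p_\tau).
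$$
Taking $e=\mathbb E[G\mid\tau]$ yields $\|\mathbb E[G\mid\tau]\|^2\le2\ln(1/p_\tau)$. There are at most $2^{B'}$ transcripts. Hence the matrix $\mathsf F(w)=\sum_\tau\nabla p_\tau\nabla p_\tau^\top/p_\tau$ satisfies, for every $w$,
$$
\operatorname{tr}\mathsf F(w)\le\frac{2N}{s^2}\sum_\tau p_\tau\ln\frac1{p_\tau}\le\frac{2NB'}{s^2}=:\vartheta^2 .
$$

*Step 2: a common shift.* Fix $i$ and put $h=h_i$. Differentiating $\sqrt{p(w+th)}$ in $t$ gives
$$
H\big(p(w),p(w+h)\big)\le\frac12\int_0^1\sqrt{h^\top\mathsf F(w+th)h}\,dt .
$$
For fixed $h$, the integrand lies in $[0,\vartheta\|h\|]$. By Pinsker's inequality, the laws of $w$ and $w+th$ are within total variation $\|h\|/(2D)$. Since $w$ and $h$ are independent, the expected integrand is at most
$$
\mathbb E\sqrt{h^\top\mathsf F(w)h}+\frac{\vartheta\,\mathbb E\|h\|^2}{2D}\le\vartheta\sqrt\eta+\frac{\vartheta\eta}2 .
$$
Therefore
$$
\mathbb E\,H\big(p(w),p(w+h_i)\big)\le\vartheta\sqrt\eta.\tag{4}
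$$

*Step 3: a shift of one player.* The inputs that produce a given transcript form a product set, and the noises are independent. Thus $P[u](\tau)=\prod_j\pi_{j,\tau}(u_j)$ for nonnegative functions $\pi_{j,\tau}$.

Fix $W$ and $v$. For $\epsilon,\epsilon'\in\{0,1\}$, let $P_{\epsilon\epsilon'}$ be the transcript law obtained from $b+W$ by adding $\epsilon v_i$ to player $i$ and $\epsilon'v_i$ to every other player. Then $P_{\epsilon\epsilon'}(\tau)=q_\epsilon(\tau)q'_{\epsilon'}(\tau)$ for nonnegative $q_\epsilon,q'_{\epsilon'}$. Pointwise,
$$
\sqrt{P_{00}P_{10}}+\sqrt{P_{01}P_{11}}=\sqrt{q_0q_1}\,(q_0'+q_1')\ge2\sqrt{P_{00}P_{11}} .
$$
Summing over $\tau$ and using $H^2(P,Q)=2-2\sum\sqrt{PQ}$ gives $H^2(P_{00},P_{10})\le2H^2(P_{00},P_{11})$, as in [8]. By (4),
$$
\mathbb E\,\mathrm{TV}(P_{00},P_{10})\le\vartheta\sqrt{2\eta}=\frac2s\sqrt{\eta NB'}.\tag{5}
$$

*Step 4: all shifts.* On the support of $P_0=P[b+W]$, let
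$$
\lambda_i(\tau)=\frac{\pi_{i,\tau}(b_i+W+v_i)}{\pi_{i,\tau}(b_i+W)}.
$$
Then
$$
\mathrm{TV}(P_0,P[b+W+v])=\mathbb E_{P_0}\Big[1-\prod_i\lambda_i\Big]_+\le\sum_i\mathbb E_{P_0}[1-\lambda_i]_+ .
$$
The $i$th summand is the distance bounded in (5). Taking expectations completes the proof. ∎

### Proof of Proposition 6

Draw $W$ and $\xi$ as in Lemma 4 with $s=1/(8B)$, independently of the family and the seed. Put $u_i=v_i+W+\xi_i$. Let $\mathcal G$ be the event that the conclusions of (ii) hold and that $|\xi_i|\le1/2$ and $|W|\le4BD$ everywhere. Gaussian tail bounds give
$$
\Pr(\mathcal G)\ge0.9-2(N+1)B^Ne^{-8B^2}\ge0.89 .
$$
On $\mathcal G$, we have $\alpha^\star(u)\le3$, and $f=\phi-W$ satisfies $\mathcal E_v(f)\le\mathcal E_u(\phi)+1$.

Let $\operatorname{clip}$ denote projection onto $[-\Lambda,\Lambda]$. For $p\in\{x,y\}$, put
$$
Y_p=\sum_\kappa\sigma_\kappa\operatorname{clip}\big(f(p_\kappa)-f(z)\big).
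$$
Suppose first that the protocol is run with $b^p$ in place of $v$. The clipped values then depend only on the seed, $Z_p$, $W$ and $\xi$, so they are independent of $\sigma$. Chebyshev's inequality gives $\Pr[|Y_p|>5\Lambda\sqrt K]\le0.04$.

Now condition on the seed and $Z_p$. The runs at $z,p_1,\dots,p_K$ form one deterministic protocol with at most $B^5$ bits. Given also $W$ and the outcome of the family, $Y_p$ is a function of its transcript. Apply Lemma 4 with base game $b^p$ and perturbation $v-b^p$. Restoring $v$ changes the probability by at most
$$
16NB\sqrt{B^{-12}NB^5}\le16/B\le0.01 .
$$

If $\mathcal G$ holds and $\mathcal E_u(\phi)\le R$, then no clipping occurs and $Y_y-Y_x>10\Lambda\sqrt K$. This has probability at most $2(0.04+0.01)=0.1$. The event $\mathcal G$ does not involve the seed. Hence, for some outcome in $\mathcal G$, the probability over the seed that $\mathcal E_u(\phi)\le R$ is at most $0.1/0.89<1/8$. ∎

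## Appendix B. Complete Proofs for Section IV-A

We use Hoeffding's inequality [15]: the mean of $n$ independent variables in $[0,1]$ falls below its expectation by at least $t$ with probability at most $e^{-2nt^2}$. The same bound holds for sampling without replacement.

### Proof of Lemma 8

Take $\mathcal A=\{0,1\}^N$ and set
$$
j=\lceil18\log B\rceil,\quad r=8j+1,\quad A=2^{14},\quad k=r+Aj,\quad L=\frac{N-r}A,\quad K=N^3 .
$$
The hypothesis lets us assume that $N$ is large, $k\le N/10$ and $L\ge12r$.

*One pair.* Choose a uniform profile $x$ and, independently, a uniform ordered tuple $S$ of $r$ distinct players. Let $y$ be $x$ with the coordinates in $S$ flipped. For a profile $a$, write $e=a\oplus x$. With $I$ a uniform ordered tuple of $Aj$ distinct players outside $S$, define
$$
\psi(a)=\mathbb E_I\big[1-|e_I|/j\big]_+,\qquad \chi(a)=\mathbf 1\{|e_S|>4j\}.
$$
Define a game $w$ by $w_i=0$ for $i\notin S$ and
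$$
w_i(a)=L\,\psi(a)\,\big(e_i-\tfrac12\big)\,\mathbf 1\{|e_{S\setminus i}|=4j\}\qquad(i\in S).
$$
The function $L\chi\psi$ equals $0$ at $x$ and $L$ at $y$. It reproduces the gains of the players in $S$ exactly. For a deviation of $i\notin S$ from $a$, its error is at most
$$
\frac Lj\,\Pr[i\in I]\,\Pr\big[|e_{I\setminus i}|<j\mid i\in I\big]=\Pr\big[|e_{I\setminus i}|<j\mid i\in I\big]\le1.\tag{6}
$$
If $d(a,x)\ge N/5$, at least a tenth of the population being sampled consists of ones. Hoeffding's inequality then bounds both (6) and $\psi(a)$ by $\exp(-(Aj-1)/200)\le2^{-j}$.

*The family.* Draw $K$ independent copies of this construction and independent uniform signs. Put
$$
v=\sum_\kappa\sigma_\kappa w^\kappa,\qquad\Phi=L\sum_\kappa\sigma_\kappa\chi_\kappa\psi_\kappa .
$$

*Property (ii).* With probability at least $1-K^2\exp(-N/50)\ge0.9$, the centers $x_\kappa$ are pairwise at distance at least $2N/5$. Each profile is then at distance less than $N/5$ from at most one center. Since $KL2^{-j}\le1$, we obtain
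$$
\mathcal E_v(\Phi)\le2,\qquad|\Phi|\le L+1,\qquad\sigma_\kappa\big(\Phi(y_\kappa)-\Phi(x_\kappa)\big)\ge L-1 .
$$
Let $R=L/(2r)-3=\Omega(N/\log B)$. If $\mathcal E_v(f)\le R+1$, then $f-\Phi$ changes by at most $L/(2r)$ under any deviation. Consequently,
$$
\sigma_\kappa\big(f(y_\kappa)-f(x_\kappa)\big)\ge L-1-L/2\ge L/4 .
$$
Any two values of $f$ differ by at most $2(L+1)+NL/(2r)\le NL$. Take $\Lambda=NL$ and any $z$. Since $KL/4>10\Lambda\sqrt K$ for $N>1600$, property (ii) holds.

*Property (i).* Let $T$ be a uniform ordered tuple of $k$ distinct players, and define
$$
\Sigma(a,a')=\Pr[a_T=a'_T].
$$
This matrix is positive semidefinite with unit diagonal, and it does not depend on $x$. Its range consists of sums of functions of $k$ players, and its rank is at most $(2N)^k$.

Fix $x$ and $\mu\in\mathbb R^{\mathcal A}$. For a pattern $q\in\{0,1\}^k$, let $\mu_T(q)$ be the sum of $\mu(a)$ over the profiles with $(a\oplus x)_T=q$. Then
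$$
\mu^\top\Sigma\mu=\sum_q\mathbb E\,\mu_T(q)^2 .
$$
The entries of $T$ are exchangeable, so $\mathbb E\,\mu_T(q)^2$ depends only on $|q|$. Hence
$$
\mathbb E\,\mu_T(q)^2\le\binom k{|q|}^{-1}\mu^\top\Sigma\mu.\tag{7}
$$

The concatenation $(S,I)$ has the law of $T$. Let $\mathcal Q$ be the set of patterns whose first $r$ bits have weight $4j$ or $4j+1$ and whose remaining bits have weight less than $j$. By the definition of $w$, every player $i$ satisfies
$$
|\langle\mu,w_i\rangle|\le L\,\mathbb E_I\sum_{q\in\mathcal Q}|\mu_{(S,I)}(q)| .
$$
Each $q\in\mathcal Q$ has $4j\le|q|\le5j\le k/2$. Standard binomial estimates give $|\mathcal Q|\le2^{8j+1}(\mathrm eA)^j$ and $\binom k{4j}\ge(A/4)^{4j}$. By Cauchy–Schwarz and (7),
$$
\mathbb E_S\langle\mu,w_i\rangle^2\le\frac{L^2|\mathcal Q|^2}{\binom k{4j}}\,\mu^\top\Sigma\mu\le4L^2\Big(\frac{2^{24}\mathrm e^2}{A^2}\Big)^j\mu^\top\Sigma\mu\le4L^22^{-j}\mu^\top\Sigma\mu .
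$$

Take $Z_x=(x_\kappa)_\kappa$ and $b^x=0$. The independent signs cancel the cross terms between copies. Therefore
$$
\mathbb E[v_iv_i^\top\mid Z_x]\preceq4KL^22^{-j}\Sigma\preceq B^{-12}\Sigma.
$$
Finally, $(y,S)$ has the same law as $(x,S)$, and the game built from $(y,S)$ is $-w$. The same argument thus applies to $Z_y=(y_\kappa)_\kappa$ and $b^y=0$. ∎

### Proof of Lemma 9

Set
$$
g=\Big\lceil\frac{120\log B}{\log M_0}\Big\rceil,\qquad T=\Big\lfloor\min\Big\{\frac{\log M_0}{70},\Big(\frac N{2g}\Big)^{1/4}\Big\}\Big\rfloor,
$$
and let $n=2T$, $K=T^3$ and $\lambda=\ln(1+T)$. Since $N/(2g)\ge\nu/242$, the hypothesis makes $T$ and $M_0$ large, and $\lambda=\Omega(\log\nu_0)$.

*An auxiliary game.* For $c\in\{\pm1\}^n$, consider $n$ agents with actions $t_G\in\{0,1\}$ and utilities
$$
U_G^c(t)=c_Gt_G\ln(1+n-|t|).
$$
The function
$$
\Phi^c(t)=-\Big(\sum_{G:\,t_G=0}c_G\Big)\ln(1+n-|t|)
$$
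is a $1$-potential. To see this, let $G$ switch from $0$ to $1$ while $\tau$ other agents, with sign sum $\varsigma$, play $0$. The error is $|\varsigma+c_G|\ln\frac{2+\tau}{1+\tau}\le1$, because $|\varsigma+c_G|\le1+\tau$.

The utilities depend only on the *state* $(c_Gt_G)_G\in\{-1,0,1\}^n$. Starting from the state $(-1,\dots,-1)$, consider the following closed walk.

1. Move the last $T$ agents to $0$, one at a time.
2. Move each of the first $T$ agents in turn from $-1$ through $0$ to $+1$.
3. Return the last $T$ agents to $-1$ in reverse order.
4. Move each of the first $T$ agents in turn from $+1$ through $0$ to $-1$.

The gains of phases 1 and 3 cancel, phase 2 gains $2T\lambda$, and phase 4 gains nothing. The walk has $6T$ steps, with gains in $[-\lambda,\lambda]$ and average gain $\lambda/3$. The two endpoints of each step are compatible with a common sign vector $c$.

*The family.* Form $K$ disjoint copies, each consisting of $n$ groups of $g$ players. This uses $2T^4g\le N$ players. Any remaining players have zero utility. The actions are $1,\dots,M_0$, and $z=(1,\dots,1)$. Each player receives an independent uniform secret $a_i^\circ\in\{2,\dots,M_0\}$. The activity of group $G$ is
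$$
t_G(a)=\Big[\frac2g\,\#\{i\in G:a_i=a_i^\circ\}-1\Big]_+ .
$$

For each copy $\kappa$, choose independently a uniform step of the walk and a uniform sign $\sigma_\kappa$. Let $c^\kappa$ be a sign vector compatible with that step. Each member of group $G$ in this copy has utility
$$
v_i(a)=\frac g2\,U_G^{c^\kappa}(t(a)),
$$
where $U_G^{c^\kappa}$ is extended multilinearly to $[0,1]^n$.

Let $(\bar x_\kappa,\bar y_\kappa)$ be the initial and final states of the step if $\sigma_\kappa=1$, and the reverse if $\sigma_\kappa=-1$. In the profile $x_\kappa$, the groups of copy $\kappa$ that are nonzero in $\bar x_\kappa$ play their secrets, and everyone else plays $1$. Define $y_\kappa$ from $\bar y_\kappa$ in the same way.

*Property (ii).* A deviation changes one activity by at most $2/g$. Hence the sum over the copies of $\frac g2\Phi^{c^\kappa}(t(a))$, extended multilinearly, is a $1$-potential of $v$.

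Let $R=\lambda/24-1=\Omega(\log\nu_0)$, and suppose that $\mathcal E_v(f)\le R+1$. Switching a whole group takes $g$ deviations by players with the same utility. It therefore changes $f$ by $g/2$ times the auxiliary gain, up to an error $g\lambda/24$. Since at most $n$ switches lead from $z$ to $p_\kappa$,
$$
|f(p_\kappa)-f(z)|\le ng\Big(\frac{\ln(1+n)}2+\frac\lambda{24}\Big)\le3Tg\lambda=:\Lambda .
$$
With probability at least $1-\exp(-K/72)\ge0.9$, the chosen steps have total gain at least $K\lambda/6$. In that event,
$$
\sum_\kappa\sigma_\kappa\big(f(y_\kappa)-f(x_\kappa)\big)\ge\frac{Kg\lambda}{24}>10\Lambda\sqrt K,
$$
provided $T>720^2$.

*Property (i).* Fix a side $p$. Let $Z_p$ consist of the states $\bar p_\kappa$ and the secrets of the groups that are nonzero in them. Call all other groups and their members *hidden*. The initial and final states of a uniform step of a closed walk have the same law, so $Z_p$ is independent of $\sigma$. Define $b^p$ as $v$ with every hidden activity replaced by zero. This game is determined by $Z_p$, because a hidden group then has zero utility and its sign affects no other group.

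Let $m=ng$. For a set $J$ of players in one copy, put $\Sigma_J(a,a')=\mathbf 1\{a_J=a'_J\}$. Let $\Sigma$ be the average of $\Sigma_J$ over the $K2^m$ choices of a copy and a subset. It is positive semidefinite with unit diagonal. Its range consists of sums of functions of $m$ players, and its rank is at most $KM_0^m$.

Condition on $Z_p$ and the sign vectors. The hidden secrets remain independent and uniform. For a player $i$ in a given copy, $v_i-b_i^p$ is a fixed function of the $m$ indicators $e_l(a)=\mathbf 1\{a_l=a_l^\circ\}$ of that copy. It is bounded by $g\ln(1+n)\le N$, and it vanishes whenever at most $g/2$ hidden indicators equal one. Möbius inversion gives
$$
v_i-b_i^p=\sum_J\hat h_J\,e_J,\qquad e_J=\prod_{l\in J}e_l,\qquad\sum_J|\hat h_J|\le3^mN,
$$
where $\hat h_J=0$ unless $J$ contains more than $g/2$ hidden players.

For such a set $J$, each value of $a_J^\circ$ has conditional probability at most $(M_0-1)^{-g/2}\le M_0^{-g/4}$. Thus, for every $\mu$,
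$$
\mathbb E\langle\mu,e_J\rangle^2\le M_0^{-g/4}\,\mu^\top\Sigma_J\mu\le K2^mM_0^{-g/4}\,\mu^\top\Sigma\mu .
$$
The triangle inequality in $L^2$ now bounds the second-moment matrix of $v_i-b_i^p$ by
$$
N^2K\,18^mM_0^{-g/4}\,\Sigma\preceq B^3M_0^{-g/8}\,\Sigma\preceq B^{-12}\Sigma .
$$
Here we used $18^{2T}\le M_0^{1/8}$ and the choice of $g$. Averaging over the sign vectors proves (i). ∎

### Proof of Theorem 7

Extra actions can be made duplicates of an existing action, so a hard game with at most $M$ actions gives one with exactly $M$. Dividing the utilities by three, and rescaling the protocol accordingly, turns $\alpha^\star\le3$ into $\alpha^\star\le1$. A fixed non-potential game between two of the players, scaled to $\alpha^\star=1$, forces error at least one. This covers the cases in which neither lemma applies.

Proposition 6 and Lemmas 8 and 9 therefore give a lower bound of order
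$$
\max\{1,\ N/\log B,\ \log(2+\nu_0)\}.
$$
Since $\nu=\nu_0\max\{1,N/\log B\}$, we have $\log(2+\nu)\le\log(2+\nu_0)+N/\log B$. The lower bound is thus $\Omega(\rho)$.

In the two constructions, $k$ and $m$ are $O(\log B)$, so $\log\operatorname{rank}\Sigma=O(\log^2B)$. Also $|v_i|\le B^4$. The bound on the utilities now follows from Proposition 6. Finally, $v$, its displayed potential, $W$ and $\xi$ are all sums of terms involving $O(\log B)$ players. Adding $W$ to that potential and rescaling gives the required $1$-potential of $u$. ∎

## Appendix C. Proof of Theorem 10

We first analyze Algorithm 1 on the rounded game. Let $\Phi$ be an α-potential of that game with $\Phi(z)=0$.

*Step 1: smoothing.* Suppose that $h$ is defined on $\mathcal U_j(4k_j)$ and changes by at most $k_j\lambda$ when at most $k_j$ blocks are added. We claim that $F_jh$, on $\mathcal U_j(2k_j)$, changes by at most $\lambda$ when one block $E$ is added. Put
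$$
A_t(V)=\max_{S'\in\mathcal U_j(t)}h(V\cup S'),\qquad G=\frac1{k_j}\sum_{t<k_j}A_t,\qquad D_s(T)=\min_{S\in\mathcal U_j(s)}G(T\cup S).
$$
Since $A_t(V\cup E)\le A_{t+1}(V)$, telescoping gives
$$
G(V\cup E)-G(V)\le\frac{A_{k_j}(V)-A_0(V)}{k_j}\le\lambda .
$$
Taking minima and averaging yields $F_jh(T\cup E)-F_jh(T)\le\lambda$.

For the other direction, the assumption on $h$ implies $|G(T\cup S)-G(T)|\le k_j\lambda$ for $S\in\mathcal U_j(k_j)$. Since $D_s(T\cup E)\ge D_{s+1}(T)$,
$$
F_jh(T\cup E)-F_jh(T)\ge\frac{D_{k_j}(T)-D_0(T)}{k_j}\ge-\lambda .
$$

*Step 2: induction over scales.* Fix $a$ and put $e_j(T)=f_j(a,T)-\Phi(a^T)$. We show that there is a function $H_j$ on $\mathcal U_j(2k_j)$ such that
$$
|e_j-H_j|\le2k_jm_j\alpha
$$
and adding one block changes $H_j$ by at most $\lambda_j=16\alpha\sum_{l<j}m_l$. For $j=0$, take $H_0=0$ and use (1).

For $j\ge1$ and $V\in\mathcal U_j(4k_j)$, we have $V^+\in\mathcal U_{j-1}(2k_{j-1})$. Define
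$$
h(V)=f_{j-1}(a,V^+)+\gamma(a^{V^+},a^V)-\Phi(a^V).
$$
By (1), $|h(V)-e_{j-1}(V^+)|\le4k_jm_{j-1}\alpha$. The induction hypothesis then gives
$$
|h(V)-H_{j-1}(V^+)|\le8k_jm_{j-1}\alpha .
$$
Adding at most $k_j$ blocks to $V$ adds at most $k_j$ blocks to $V^+$. It therefore changes $h$ by at most $k_j(\lambda_{j-1}+16m_{j-1}\alpha)=k_j\lambda_j$. By Step 1, $H_j=F_jh$ has the required increments.

For every set $V$ used in computing $f_j(a,T)$, inequality (1) gives
$$
|h_{a,T}(V)-\Phi(a^T)-h(V)|\le\alpha|V\setminus T|\le2k_jm_j\alpha .
$$
The operator $F_j$ is monotone and commutes with adding constants. Hence $|e_j-H_j|\le2k_jm_j\alpha$, which completes the induction.

*Step 3: the final error.* Let
$$
\beta=\sum_{j\le J}m_j\le2N/k+J+1,\qquad e(a)=f_J(a,\emptyset)-\Phi(a).
$$
Suppose that $d(a,a')\le\ell$, and let $T\in\mathcal U_J(\ell)$ contain the players on which $a$ and $a'$ differ. By induction on $j$, the value $f_j(a,T)$ does not depend on the actions in $T$. Thus $e_J(T)$ is the same for $a$ and $a'$. Step 2, with $k_J=\ell$, gives
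$$
|e(a)-e(a')|\le2(\ell\lambda_J+4\ell m_J\alpha)\le32\ell\beta\alpha .
$$
The gain of a path of at most $\ell$ deviations differs from the change in $\Phi$ by at most $\ell\alpha$. Hence $Q_\ell-Q_0\le(32\beta+1)\ell\alpha$.

If a deviation from $a$ to $a'$ has gain $\Delta$, then $Q_t(a)+\Delta\le Q_{t+1}(a')$. Therefore
$$
\phi(a)+\Delta-\phi(a')\le\frac{Q_\ell(a')-Q_0(a')}\ell\le(32\beta+1)\alpha .
$$
Reversing the deviation gives the opposite inequality. Rounding changes each gain by at most $\delta$. Taking the infimum over α, we obtain for the original game
$$
\mathcal E_u(\phi)\le(32\beta+1)\big(\alpha^\star(u)+\delta\big)+\delta.\tag{8}
$$

*Step 4: communication.* At level $j\ge1$, the binomial theorem gives
$$
|\mathcal U_j(4k_j)|\le2^{4jk_j}(1+2^{-j})^{k2^j}\le(4\mathrm e)^k .
$$
Each such set $V$ contains at most $2^{4k_j}\le4^k$ admissible sets $T$, and each pair $(T,V)$ uses at most $N+1$ profiles. Level $0$ uses at most $2^k$ paths, and there are $J+1\le2^{k/2}$ levels. Computing one value $f_J(b,\emptyset)$ therefore uses at most $(N+1)64^k$ profiles, among them $b$ itself.

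Suppose that $\log B\ge64$. Choose $k$ and $\ell$ as the largest powers of two with
$$
k\le\min\Big\{N,\frac{\log B}{64}\Big\},\qquad\ell\le\max\Big\{1,\min\Big\{\frac{k^2}N,\frac{\log B}{8\log M}\Big\}\Big\},
$$
so that $\ell=1$ when $M=\infty$. The number of profiles $b$ with $d(a,b)<\ell$ is one if $\ell=1$. Otherwise it is at most $(\mathrm eNM/\ell)^\ell\le4^kB^{1/8}$, because
$$
\ell\log\frac{\mathrm eN}\ell\le\frac{k^2}N\log\frac{\mathrm eN^2}{k^2}\le2k .
$$
All paths in step 4 of the algorithm stay among these profiles. Each rounded value takes at most $B^{1/4}+3$ bits. Since $N\le B^{1/8}$, the total communication is at most
$$
N(N+1)\,2^{8k}B^{1/8}\,(B^{1/4}+3)\le3B^{3/4}\le B .
$$

These choices give $N/k\le2+128N/\log B$ and $k/\ell\le\max\{2N/k,16\nu\}$. Thus $\beta=O(\rho)$, and (8) proves the theorem in this case.

If $\log B<64$, then $N<256$. The rounded path sum $\gamma(z,a)$ then has a constant approximation factor and uses at most $N(N+1)(B^{1/4}+3)\le B$ bits. ∎
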